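# On the Recovery of Deterministic Signals from Their Optimal Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a signal is determined by the breakpoints of its best piecewise-constant approximation when no sample value is kept. The breakpoints are assumed exact, and recovery is up to gain and offset. There are three contributions. The first is a sampling theorem. A real bandlimited signal of at most polynomial growth is determined by any segmentation that satisfies the Lloyd–Max conditions and has lower density above twice the Nyquist rate. Under these hypotheses the factor two is sharp. The second is the exact order of the best recovery error from a globally optimal $N$-segment partition, for signals of Hölder smoothness $s>2$ whose critical points are interior and nondegenerate. It is $N^{-(s-1)/2}$ for $s\le3$, $N^{-1}$ for $3\le s\le 11/3$, and $N^{-3(s-2)/5}$ for $s\ge 11/3$. The third is that, for these signals, the sample values are asymptotically redundant exactly when $s>11/3$. If the extrema and end values are also transmitted, the condition becomes $s>3$.

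**Index Terms.** Adaptive sampling, time encoding, Lloyd–Max conditions, bandlimited signals, optimal recovery.

## I. Introduction

Adaptive sampling describes a signal by two lists: the breakpoints of a segmentation, and one value for each segment. Uniform sampling needs only the second list, so adaptivity appears to double the description. However, the breakpoints were computed from the signal and carry information about it. This paper determines how much.

The placement of optimal breakpoints is a classical subject. Panter and Dite [1] found the point density of high-rate quantizers. McClure [2] and Barrow and Smith [3] obtained the corresponding asymptotics for approximation with free knots, and Delattre, Fort and Pagès [4] studied individual quantizer cells. For piecewise-constant approximation of a signal $\varphi$, the limiting density of breakpoints is proportional to $|\varphi'|^{2/3}$.

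Dar and Bruckstein [5] proposed to use this law in reverse. Their sampler places breakpoints by companding and transmits no samples. Their decoder infers each slope from a segment length, helped by the times and values of the extrema. The method is supported by a local linear model and by experiments. Bergerhoff, Weickert and Dar [6] later replaced companding by direct minimization of the error. These works leave open whether a truly optimal segmentation determines its samples, whether the extrema are needed, and whether the signal itself can be recovered exactly.

Exact recovery from times alone is known for zero crossings of certain bandpass signals [7], and for time encoders built to be invertible [8], [9]. In those schemes each event reports a known amplitude or a known integral. An optimal breakpoint reports neither, and the encoder has no freedom in placing it.

We first prove that the breakpoints determine a bandlimited signal once their density exceeds twice the Nyquist rate. No information about extrema and no bound on the gaps is needed. If two essentially different signals shared a segmentation, the plane curve that they trace would need, on average, one inflection or its equivalent per breakpoint. We bound this count by the level-set technique that Eremenko and Gabrielov [10] developed for rational functions with real critical points (see also [11]). Ahlfors' length–area method [12] carries the bound over to entire functions.

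We then find the best possible recovery error for signals of finite smoothness. Here global optimality gives information that the Lloyd–Max conditions do not, and extrema produce a plateau in the rate. Our lower bounds are pairs of signals with the same globally optimal segmentation. One construction borrows the pinning mechanism of Frank and van der Merwe [13].

Section II treats exact recovery and Section III treats finite smoothness. Section IV draws the consequences for sampling by time points alone, and Section V concludes. The longer proofs are in the appendices.

## II. Analysis for Bandlimited Signals

### A. The Optimal Segmentation as a Set of Linear Measurements

All signals are real. A segmentation $0=a_0<\dots<a_N=1$ has segments $I_i=[a_{i-1},a_i]$ of lengths $\Delta_i$. The sample $\varphi_i$ is the mean of $\varphi$ on $I_i$. For any interval $I$, let
$$e(I)=\min_{y}\int_I(\varphi-y)^2\,dt .$$
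A segmentation is *optimal* if it minimizes the mean squared error (MSE) $\sum_i e(I_i)$ among those with $N$ segments.

Suppose that $\varphi$ is continuous and is not constant on any interval. Every segment can then be split with a strict gain. Hence adjacent samples of an optimal segmentation differ, since otherwise their breakpoint could be used better. The derivative of the MSE in $a_i$ is $(\varphi(a_i)-\varphi_i)^2-(\varphi(a_i)-\varphi_{i+1})^2$, so
$$\varphi_i+\varphi_{i+1}=2\varphi(a_i)\qquad\text{at every interior breakpoint.}\tag{1}$$
These are the Lloyd–Max conditions [14], [15]. When they hold we call $\varphi$ *balanced* on the segmentation. Integration by parts turns (1) into $R_i(\varphi')=L_{i+1}(\varphi')$, where
$$L_i(u)=\int_{I_i}u(t)\frac{a_i-t}{\Delta_i}\,dt,\qquad R_i(u)=\int_{I_i}u(t)\frac{t-a_{i-1}}{\Delta_i}\,dt .\tag{2}$$
For a decoder that knows the breakpoints, (1) is a homogeneous linear system in $\varphi$.

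### B. The Sampling Theorem

A signal on $\mathbb R$ is *$\Omega$-bandlimited* if it extends to an entire function with $|\varphi(z)|\le C(1+|z|)^p e^{\Omega|\operatorname{Im}z|}$ for some $C,p$. Its Nyquist rate is $\Omega/\pi$. A segmentation of $\mathbb R$ is an increasing sequence with $a_i\to\pm\infty$ as $i\to\pm\infty$. Its lower density is $\liminf_{R\to\infty}\#\{i:|a_i|\le R\}/(2R)$.

**Theorem 1.** *Let $\varphi$ and $\psi$ be balanced on the same segmentation, with $\varphi$ nonconstant. Then $\psi=\alpha\varphi+\gamma$ for some constants $\alpha,\gamma$ in each of the following cases.*

*(a) Both are polynomials of degree at most $n$ on $[0,1]$, and $N\ge 2n-2$.*

*(b) Both are 1-periodic trigonometric polynomials of degree at most $n$ on $[0,1]$, and $N\ge4n$.*

*(c) Both are $\Omega$-bandlimited on $\mathbb R$, and the lower density exceeds $2\Omega/\pi$.*

*In case (c) the conclusion can fail at density exactly $2\Omega/\pi$.*

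In cases (a) and (b), decoding therefore amounts to computing the null vector of one matrix.

### C. Counting Inflections

Put $u=\varphi'$ and $v=\psi'$, and suppose that they are linearly independent. Since they are real analytic, we can write
$$\mathbf g=(u,v)=\mu\,(\cos\theta,\sin\theta),\qquad W:=uv'-u'v=\mu^2\theta',$$
with $\mu,\theta$ real analytic and $\theta$ nonconstant. A *half-turn* is a closed interval on which $\theta'\ne0$ and $\theta$ changes by more than $\pi$. In a given range of $t$, define three counts:

- $n_c$ is the number of zeros of $\theta'$, with multiplicity.
- $n_z$ is the number of zeros of $\mu$.
- $n_h$ is the number of segments that contain a half-turn in their interior.

The *weight* of the range is $n_c+2n_z+2n_h$.

**Lemma 1.** *If both signals are balanced on $N$ consecutive segments, the interior of their union has weight at least $N-1$.*

*Proof.* Let $\mathbf e$ and $\mathbf e'$ be the limits of $\mathbf g/|\mathbf g|$ at the left and right ends of $I_i$, taken from inside. Using also the one-sided signs of $\theta'$, set
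$$p_i=\operatorname{sgn}\theta'(a_{i-1}+)\,\operatorname{sgn}\det(\mathbf e,L_i(\mathbf g)),\qquad q_i=\operatorname{sgn}\theta'(a_i-)\,\operatorname{sgn}\det(\mathbf e',R_i(\mathbf g)).$$
We claim that the weight $w_i$ of the open segment satisfies
$$w_i\ge1+\tfrac12(q_i-p_i).\tag{3}$$

This is clear if $w_i\ge2$. Otherwise $\mu$ has no zero, there is no half-turn, and $\theta$ has at most one critical point. The range of $\theta$ on $I_i$ then has length at most $\pi$. Suppose that $\theta$ attains its minimum over $I_i$ at the left end. Then
$$\det(\mathbf e,\mathbf g(t))=|\mathbf g(t)|\sin(\theta(t)-\theta(a_{i-1}))>0$$
almost everywhere on $I_i$, so $p_i=1$. The same conclusion holds for a maximum at the left end. In the same way, an extreme value at the right end gives $q_i=-1$. If $w_i=0$, both ends are extreme. If $w_i=1$, at least one is. This proves (3).

At an interior breakpoint of weight zero, the equality $R_i(\mathbf g)=L_{i+1}(\mathbf g)$ gives $q_i=p_{i+1}$. Thus every interior breakpoint has weight at least $(p_{i+1}-q_i)/2$. Adding these bounds to (3) gives total weight at least $N+(q_N-p_1)/2\ge N-1$. ∎

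### D. Bounding the Count by the Bandwidth

Define
$$E=u+iv,\qquad E^*=u-iv,\qquad \Theta=E/E^*,\qquad \Theta^\#=\frac{|\Theta'|}{\max(1,|\Theta|^2)} .$$
On the real axis $\Theta=e^{2i\theta}$. For a domain $G$ in the upper half-plane, put $S(G)=\pi^{-1}\iint_G(\Theta^\#)^2$. This is the average, over $w$ in the unit disc, of the number of points of $G$ at which $\Theta\in\{w,1/\bar w\}$.

**Lemma 2.** *Let $G$ be bounded by a real interval and a piecewise analytic simple arc $\Gamma$. Suppose that $|\Theta|=1$ at only $k$ points of $\Gamma$. Then the counts on the real interval satisfy*
$$n_c+2n_h\le 2S(G)+2k+\frac1\pi\int_\Gamma\Theta^\#|dz|.\tag{4}$$
*If $\Theta$ is rational of degree $d$, then $n_c+2n_h\le2d-2$ on the whole line.*

*Proof.* The set $\{|\Theta|=1\}$ and the boundary of $G$ form a finite plane graph in $\overline G$. All its vertices have degree at least two. A real zero of $\theta'$ of multiplicity $j$ is a vertex of degree $j+2$. By Euler's formula the graph has at least $1+n_c/2$ faces in $G$. Choose one half-turn in each segment counted by $n_h$. Each borders a single face. Let $h_D$ of them border the face $D$.

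We may assume $|\Theta|<1$ on $D$, using $1/\Theta$ otherwise. Green's formula gives
$$S(D)=\frac1{2\pi}\oint_{\partial D}|\Theta|^2\,d\arg\Theta .\tag{5}$$
Along every boundary arc with $|\Theta|=1$, the argument of $\Theta$ increases. Along a half-turn it increases by more than $2\pi$. If $\partial D$ contains no arc of $\Gamma$, then (5) is an integer larger than $h_D$, so $S(D)\ge h_D+1$. At most $k+1$ faces remain, and each has
$$S(D)\ge h_D-\frac1{2\pi}\int_{\Gamma\cap\partial D}\Theta^\#|dz|.$$
Summing over the faces gives (4).

For rational $\Theta$, take $G$ to be the whole half-plane, viewed as a disc on the sphere. There is no arc $\Gamma$, and $S(G)=d$ by reflection. Hence $d\ge n_h+1+n_c/2$. ∎

*Proof of Theorem 1.* Suppose that $u,v$ are independent. In case (a), $\Theta$ has degree at most $n-1-n_z$. The two lemmas give $N-1\le2n-4$, a contradiction.

In case (b), the substitution $x=-\cot\pi t$ preserves the counts and makes $\Theta$ rational of degree at most $2n-n_z$. Hence $N-1\le4n-2$, again a contradiction.

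Case (c) is proved in Appendix A, and its sharpness is shown next. ∎

### E. Demonstration for a Cosine Signal

Let $a\in(\pi/4,\pi/2)$ solve $\tan a=2a$. Take the breakpoints $\pm a+j\pi$, $j\in\mathbb Z$, which have density $2/\pi$. The signal $\varphi(t)=\cos t$ has mean $\sin a/a=2\cos a$ on $[-a,a]$ and mean zero on $[a,\pi-a]$. By symmetry it is balanced at every breakpoint.

The signal $\sin t$ is not balanced at $a$: its two adjacent means sum to less than $1$, while $2\sin a>1$. We can therefore choose $b$ so that
$$\psi(t)=t\cos t+b\sin t$$
is balanced at $a$. Being odd, it is also balanced at $-a$. Since $\psi(t+\pi)=-\psi(t)-\pi\varphi(t)$, it is balanced everywhere. Both signals are $1$-bandlimited, so twice the Nyquist rate does not suffice. Rescaling time gives every $\Omega>0$.

## III. Analysis for Signals of Finite Smoothness

### A. Optimal Recovery Rates

Let $\|\varphi\|_s$ be the largest of the sup norms of $\varphi,\dots,\varphi^{(k)}$ on $[0,1]$ and the Hölder constant of $\varphi^{(k)}$ with exponent $s-k$, where $k=\lceil s\rceil-1$. Fix $M\ge5$ and define
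$$\mathcal M^s=\{\varphi:\ \|\varphi\|_s\le M,\ \varphi'\ge1\},\qquad s>1,$$
$$\mathcal E^s=\{\varphi:\ \|\varphi\|_s\le M,\ |\varphi'|+|\varphi''|\ge1,\ |\varphi'(0)|\ge1,\ |\varphi'(1)|\ge1\},\qquad s>2 .$$
The first class is monotone. The second allows nondegenerate interior extrema, and contains the first when $s>2$.

A decoder $D$ is any map from segmentations to signals. The best recovery error on a class $\mathcal F$ is
$$\mathcal R_N(\mathcal F)=\inf_D\ \sup_{\varphi,P}\ \min_{\alpha,\gamma}\|\varphi-\alpha D(P)-\gamma\|_{L^2},$$
where $\varphi\in\mathcal F$ and $P$ is an optimal segmentation of $\varphi$ with $N$ segments. From now on $N$ is large, and the constants $c,C$ and those implied by $\asymp$ depend only on $s$ and $M$.

**Theorem 2.** *For $s>1$, $\ \mathcal R_N(\mathcal M^s)\asymp N^{-\max\{(s-1)/2,\ s-2\}}$. For signals with extrema,*
$$\mathcal R_N(\mathcal E^s)\asymp\begin{cases}N^{-(s-1)/2},&2<s\le3,\\ N^{-1},&3\le s\le11/3,\\ N^{-3(s-2)/5},&s\ge11/3 .\end{cases}$$
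*The upper bounds also hold in the sup norm.*

### B. The Sizes of Optimal Segments

Let $Z$ be the zero set of $\varphi'$. Put $r(t)=\min\{1,\operatorname{dist}(t,Z)\}$, with $r\equiv1$ if $Z$ is empty. In $\mathcal E^s$ the second derivatives are equicontinuous, and $|\varphi''|\ge1/2$ wherever $|\varphi'|\le1/2$. It follows that the points of $Z$ are sign changes of $\varphi'$, at distance at least $c$ from one another and from the endpoints. It also follows that $|\varphi'|\asymp r$, which holds in $\mathcal M^s$ too. Define
$$T(I)=\int_I|\varphi'|^{2/3}dt,\qquad \delta=N^{-3/5},\qquad \varrho=r+\delta,\qquad \Delta(t)=N^{-1}\varrho(t)^{-2/3}.$$

**Lemma 3.** *Let $\varphi\in C^1[0,1]$ satisfy $|\varphi'|\asymp r$, where $Z$ has bounded cardinality and may contain an endpoint. Every segment of an optimal segmentation satisfies*
$$T(I_i)\asymp N^{-1},\quad e(I_i)\asymp N^{-3},\quad \Delta_i\asymp\Delta(t),\quad \max_{I_i}r\asymp\varrho(t)\qquad(t\in I_i).$$

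The proof is in Appendix B. We will also use the identity
$$e([a,a+\ell])=\ell^3\int_0^1\!\!\int_0^1\varphi'(a+\ell x)\,\varphi'(a+\ell y)\,\big(\min(x,y)-xy\big)\,dx\,dy.\tag{6}$$
It follows from $e(I)=\frac1{2|I|}\iint_{I\times I}(\varphi(t)-\varphi(t'))^2$. The kernel in (6) is nonnegative and has integral $1/12$.

### C. Inferring the Signal from the Segment Lengths

The slope rule of [5] takes $|\varphi'|$ proportional to $\Delta_i^{-3/2}$. Global optimality gives it the following error bound.

**Proposition 1.** *Let $\varphi$ belong to $\mathcal M^s$ or $\mathcal E^s$, and put $\beta=\min(s-1,2)$. For every optimal segmentation there is $\tau\asymp1/N$ with*
$$\sum_i\int_{I_i}\Big|\,|\varphi'|-(\tau/\Delta_i)^{3/2}\Big|\,dt\le CN^{-\beta/2}.\tag{7}$$

*Proof.* Consider an interval $I$ with midpoint $t_0$ and $|I|\le\min_I r$. On it,
$$\varphi'(t)=\varphi'(t_0)\big(1+b(t-t_0)+O(|I|^\beta/r)\big),\qquad |b|\le C/r,$$
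with $b=0$ if $\beta\le1$. By reflection symmetry, the term linear in $b$ cancels both in (6) and in $T(I)$. Hence
$$12\,e(I)=T(I)^3\big(1+O(|I|^\beta/r^2)\big).\tag{8}$$

Fix a small constant $x_0$ and a large constant $A$. For $A\delta\le x\le x_0$, let $S_x$ be the set of segments on which $r\ge x$. It contains one run of at least $cN$ consecutive segments in each monotone branch of $\varphi$. Write $T_i=T(I_i)$, and let $\tau_x$ be the mean of $T_i$ over $S_x$.

Divide each run anew into pieces of equal $T$. Keep the total number of pieces, and give each run its proportional share to within one piece. The new pieces have $T=\tau_x(1+O(1/N))$. For both the old and the new pieces, the relative errors in (8) sum to at most
$$C\int_{r\ge x}\Delta^{\beta-1}r^{-2}\,dt\le CQ_x,\qquad Q_x:=N^{1-\beta}x^{-5/3}.$$
The new MSE is not smaller than the old one. Moreover, any numbers $T_i$ with mean $\tau_x$ satisfy
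$$\sum(T_i^3-\tau_x^3)=\sum(T_i-\tau_x)^2(T_i+2\tau_x).$$
Therefore $\sum_{S_x}(T_i/\tau_x-1)^2\le C(Q_x+1/N)\le CQ_x$.

Put $\tau=\tau_{x_0}$. Since $S_x$ contains $S_{x_0}$, the last bound gives $N(\tau/\tau_x-1)^2\le CQ_x$. Consequently
$$\sum_{S_x}(T_i/\tau-1)^2\le CQ_x .$$

At some point of $I_i$ we have $|\varphi'|=(T_i/\Delta_i)^{3/2}$. The oscillation of $\varphi'$ within segments contributes at most $C\int\Delta^{\min(\beta,1)}\le CN^{-\beta/2}$ to (7). It remains to bound $\sum_i\Delta_i\,(\max_{I_i}r)\,|T_i/\tau-1|$.

For $x=2^{-j}x_0$ with $j\ge1$, the set $S_x\setminus S_{2x}$ has at most $CNx^{5/3}$ segments. Each has $\Delta_i\max_{I_i}r\le Cx^{1/3}/N$. By the Cauchy–Schwarz inequality they contribute at most
$$Cx^{1/3}N^{-1}\big(Nx^{5/3}Q_x\big)^{1/2}=Cx^{1/3}N^{-\beta/2}.$$
The same bound holds for $S_{x_0}$, and the sum over $j$ converges. The remaining segments lie within $C\delta$ of $Z$ and contribute $O(\delta^2)=o(1/N)$. ∎

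### D. Inferring the Signal from the Lloyd–Max Conditions

For smoother signals, the linear system (1) gives a better bound.

**Proposition 2.** *Let $s>2$ and $\varphi\in\mathcal E^s$. Let $\psi$ satisfy $\|\psi\|_s\le M$ and be balanced on an optimal segmentation of $\varphi$. Then, for some $\alpha$,*
$$\|\psi'-\alpha\varphi'\|_\infty\le CN^{-3(s-2)/5}.$$
*If $\varphi\in\mathcal M^s$, the bound is $CN^{-(s-2)}$.*

*Proof.* Put $\beta=s-1$, $k=\lceil\beta\rceil-1$, $u=\varphi'$, $v=\psi'$ and $\rho=v/u$. Suppose $u\neq0$ on $I_i\cup I_{i+1}$. The equal numbers $R_i(v)/R_i(u)$ and $L_{i+1}(v)/L_{i+1}(u)$ are weighted means of $\rho$ over the two segments. By Rolle's theorem, $\rho'$ vanishes inside their union.

Let $V$ consist of $2k$ consecutive segments on which $r\ge A\delta$. Fix $t_0\in V$ and put $\alpha=\rho(t_0)$. Each of $\rho-\alpha,\rho',\dots,\rho^{(k)}$ has a zero in $V$. Rescale $V$ to unit length, and let $[\,\cdot\,]_\beta$ denote the Hölder constant of the $k$th derivative. Then $\|\rho-\alpha\|_\beta\le[\rho]_\beta$.

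The function $\tilde u=u/u(t_0)$ satisfies $\|\tilde u-1\|_\beta\le C|V|/r(t_0)\le CA^{-5/3}$. Also,
$$\rho-\alpha=\frac{v-\alpha u}{u(t_0)}-(\tilde u-1)(\rho-\alpha).$$
For a large constant $A$, the last term has seminorm at most $[\rho]_\beta/2$. Hence $[\rho]_\beta\le C(1+|\alpha|)|V|^\beta/|u(t_0)|$. The rescaled norm of $v-\alpha u$ is therefore at most $C(1+|\alpha|)|V|^\beta$. By Taylor's formula, a bound of this order on $|v-\alpha u|$ holds within any fixed multiple of $|V|$ from $V$.

By Lemma 3, every segment is within a bounded number of segments of such a window, and neighboring segments have comparable lengths. So there are numbers $\alpha_i$ with
$$|v-\alpha_iu|\le C(1+|\alpha_i|)\Delta_i^\beta\quad\text{on } I_i\text{ and its neighbors}.\tag{9}$$
Put $\varrho_i=\max_{I_i}r$ and $\bar\alpha=\max|\alpha_i|$. Evaluating (9) where $|u|$ is largest on $I_i$ gives
$$|\alpha_{i+1}-\alpha_i|\le C(1+\bar\alpha)\,\Delta_i^\beta/\varrho_i .\tag{10}$$
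Furthermore,
$$\sum_i\Delta_i^\beta/\varrho_i\le CN^{1-\beta}\int_0^1\varrho^{-1-2(\beta-1)/3}\,dt .$$
This is $O(\delta^{\beta-1})$ in general, and $O(N^{1-\beta})$ when $r\equiv1$. In particular it tends to zero. Since $|\alpha_i|\le C$ on a segment with $r\ge c$, (10) gives $\bar\alpha\le C$. The claim now follows from (9) and (10). ∎

### E. Signals That Share an Optimal Segmentation

**Proposition 3.** *For every large $N$ there are pairs $\varphi,\psi$ with a common optimal segmentation and $\psi=\varphi+\eta\,(\chi+o(1))$ uniformly on $[0,1]$, as follows.*

*(a) In $\mathcal M^s$: $\ \varphi=2t$, $\ \chi=t^2$, and $\eta\asymp N^{-\max\{(s-1)/2,\,s-2\}}$.*

*(b) In $\mathcal E^s$: $\ \varphi=2(t-t_0)^2$ with $t_0\to1/2$, $\ \chi=2(t-t_0)_+^2$, and $\eta\asymp N^{-\max\{1,\,3(s-2)/5\}}$.*

In (a), a small ripple holds the breakpoints in place while the slope drifts. In (b), the gain changes inside one long segment next to the extremum. The constructions are in Appendices C and D.

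*Proof of Theorem 2.* Let the decoder return any member of the class for which the given segmentation is optimal. We compare two such signals.

By Lemma 3 their functions $\varrho$ are comparable, so their extrema match one-to-one within $C\delta$. Up to a global sign, their derivatives have equal signs outside the $C\delta$-neighborhoods of the extrema. Inside these neighborhoods the derivatives have $L^1$ norm $O(\delta^2)$. Integrating (7) shows that the signals agree, up to gain and offset, within $CN^{-\min(s-1,2)/2}$. Together with Proposition 2 this gives all the upper bounds.

For the lower bounds, take a pair from Proposition 3. Suppose that one decoded signal is within $\epsilon$ of both, after gain and offset. Both centered signals have norm of order one, so for small $\epsilon$ the two gains are comparable. Hence $\psi$ is within $C\epsilon$ of $\operatorname{span}\{1,\varphi\}$. The functions $1,\varphi,\chi$ are uniformly linearly independent, so $\epsilon\ge c\eta$. For $\mathcal E^s$, use pair (a) when $s\le3$ and pair (b) when $s\ge3$. ∎

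## IV. Sampling by Time Points Alone

Consider decoders that turn an optimal segmentation into a piecewise-constant signal on the same segments. Call the samples *redundant* on a class if some such decoder attains, after the best gain and offset, $1+o(1)$ times the minimal MSE, uniformly on the class. In that case two numbers replace all $N$ samples.

**Theorem 3.** *The samples are redundant on $\mathcal M^s$ if and only if $s>3$, and on $\mathcal E^s$ if and only if $s>11/3$. If the decoder also receives the times and values of the extrema and the two end values, they are redundant on $\mathcal E^s$ if and only if $s>3$.*

*Proof.* Let $\Pi$ denote averaging over the segments. A piecewise-constant signal $\hat\varphi$ exceeds the minimal MSE by $\|\Pi\varphi-\hat\varphi\|^2_{L^2}$. By Lemma 3 the minimal MSE has order $N^{-2}$. Thus recovery of $\varphi$ within $o(1/N)$, followed by $\Pi$, gives redundancy.

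Conversely, the pairs of Proposition 3 satisfy $\Pi\psi=\Pi\varphi+\eta(\chi+o(1))$ and $\Pi\varphi=\varphi+o(1)$. The lower-bound argument above gives an excess of at least $c\eta^2$ for one of the two signals. This excludes redundancy whenever $\eta\ge c/N$, and the first two claims follow.

Now allow the side information. Multiplying $\psi$ in pair (a) by a factor $1+O(\eta)$ makes the end values agree, so $s>3$ is still necessary.

For sufficiency we may assume $3<s\le4$. Let $\varphi,\psi\in\mathcal E^s$ produce the same data. On a monotone branch, sum (10) from its middle segment toward either end. With (9), this gives a constant $\alpha$ such that $|\psi'-\alpha\varphi'|\le C\varrho\,\Delta^{s-2}$ on the branch. The right side has integral $O(N^{2-s})$. The two signals have the same increment over the branch, of size at least $c$, so $\alpha=1+O(N^{2-s})$. Hence $\|\psi-\varphi\|_\infty=O(N^{2-s})=o(1/N)$. ∎

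## V. Conclusion

The breakpoints of a least-squares segmentation are an invertible code, up to gain and offset, for bandlimited signals above twice the Nyquist rate. For the smooth classes studied here they replace the samples above a sharp smoothness threshold. Transmitting the extrema, as proposed in [5], together with the end values lowers that threshold from $11/3$ to $3$.

We have not analyzed rounding of the breakpoints, so no claim is made about bit rates. The example of Section II-E uses an unbounded signal and only the Lloyd–Max conditions. Whether the factor two can be lowered for bounded signals, or under global optimality, remains open.

## Appendix A: Bandlimited Signals of Infinite Duration

We use four classical facts [12], [16]. In the first two, $g\not\equiv0$ is entire of exponential type $\sigma$, with polynomial growth on $\mathbb R$.

- **(F1)** $|g(z)|\le C(1+|z|)^pe^{\sigma|\operatorname{Im}z|}$. If $g$ is real, then $\sigma=\limsup_{y\to\infty}y^{-1}\log|g(iy)|$.
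- **(F2)** (Cartwright–Levinson) The integral of $|\log|g(x)||/(1+x^2)$ over $\mathbb R$ is finite, and $g$ has at most $(2\sigma/\pi+o(1))R$ zeros in $|z|\le R$.
- **(F3)** (Jensen, Cartan) Let $g$ be analytic with $|g|\le1$ in a domain, and let $|g|\ge e^{-\Lambda}$ at some point of a compact subset $K$. Then $g$ has at most $C\Lambda$ zeros in $K$. Also $|g|\ge e^{-C\Lambda}$ on $K$, outside discs whose radii sum to any prescribed fraction of $\operatorname{diam}K$. The constant depends only on the shapes and on that fraction.
- **(F4)** (Milloux) Let $g$ be analytic with $|g|\le1$ in a disc, and let $|g|\le\epsilon$ on a continuum joining its center to its boundary. Then $|g|\le\epsilon^{c_0}$ in the concentric disc of half the radius, with $c_0>0$ absolute.

Suppose that $u,v$ are independent. Decrease $\Omega$ to the larger of their types, and label them so that $u$ has type $\Omega$. If $\Omega=0$ they are polynomials, and case (a) applies. So assume $\Omega>0$.

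**1) The area.** For $|w|<1$, the zeros of $E-wE^*$ include the points where $\Theta=w$ and the real zeros of $\mu$. By Jensen's formula, their number in $|z|\le R$ is at most $C(R+\log\frac1{1-|w|})$ for $R\ge1$. We can therefore average (F2) over $w$. For the upper half-disc $G_R$ this gives
$$S(G_R)+n_z([-R,R])\le(2\Omega/\pi+o(1))R.\tag{11}$$

If $W$ has type $2\Omega$, choose a sequence $Y\to\infty$ with $|W(iY)|\ge e^{2\Omega Y-o(Y)}$. Otherwise choose it with $|u(iY)|\ge e^{\Omega Y-o(Y)}$. Fix a large $A$ and put $R=AY$. We will use a rectangle
$$G=(x_-,x_+)\times(0,H),\qquad \pm x_\pm\in[R,R+Y],\quad H\in[Y,2Y].$$
By (11) and the Cauchy–Schwarz inequality, $\iint_{G_{2R}}\Theta^\#=O(Y^{3/2})$. Thus, outside sets of $x_\pm$ and $H$ of measure $o(Y)$, the integral of $\Theta^\#$ along each nonreal side is $o(Y)$.

**2) The vertical sides.** The entire function of two variables
$$F(x,y)=u(x-iy)\,v(x+iy)-u(x+iy)\,v(x-iy)$$
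vanishes at every real pair $(x,y)$ with $|\Theta(x+iy)|=1$. It satisfies $\partial_yF(x,0)=2iW(x)$. By (F2) we may require $|W(x_\pm)|\ge e^{-Y}$. Apply Jensen's formula to $F(x_\pm,y)/y$ on $|y|\le4Y$. It shows that $|\Theta|=1$ at no more than $C_1Y$ points of the vertical sides. For large $Y$, the constant $C_1$ depends only on $\Omega$.

**3) The top, when $W$ has type $2\Omega$.** The function $\tilde F=e^{-2\Omega y}F$ has polynomial growth on $\{|\operatorname{Im}x|\le\operatorname{Re}y\}$. Put $g(z)=u(-iY)v(z)-v(-iY)u(z)$. Then
$$ug'-u'g=u(-iY)W,\qquad vg'-v'g=v(-iY)W .$$
The choice of $Y$ forces $|u(\pm iY)|+|v(\pm iY)|\ge e^{\Omega Y-o(Y)}$. The identities then give $|g(iY)|+|g'(iY)|\ge e^{2\Omega Y-o(Y)}$. By Cauchy's estimate, $|\tilde F|\ge e^{-o(Y)}$ at some complex point $(x_0,y_0)$ within distance one of $(0,Y)$.

Applying (F3) in $y$ gives $|\tilde F(x_0,H)|\ge e^{-o(Y)}$ for at least half of the heights $H$. Applying it in $x$ then shows that $|\Theta|=1$ at only $o(Y)$ points of the top. Lemma 2 yields
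$$n_c+2n_h\le2S(G)+2C_1Y+o(Y)\quad\text{on }(-R,R).\tag{12}$$

**4) The top, when $W$ has type $2\Omega-\kappa$ with $\kappa>0$.** Apply (F3) to $u(z)e^{i\Omega z}$. For at least half of the heights $H$, we get $|u|\ge e^{\Omega H-o(Y)}$ on the whole top. There
$$\Theta^\#\le 2|W|/|u|^2\le e^{-\kappa Y+o(Y)}.$$
If $|\Theta|\ne1$ on the top, (12) follows as before. Otherwise $\Theta$ maps the top into a disc $|w-w_0|<\epsilon$, with $|w_0|=1$ and $\epsilon\asymp e^{-\kappa Y/2}$. Choose $\epsilon$ so that the curves $|\Theta-w_0|=\epsilon$ are smooth, and cross the vertical sides transversally at points where $|\Theta|\ne1$. Let $U$ be the component of $\{|\Theta-w_0|<\epsilon\}$ in $\overline G$ that contains the top.

We claim that $\overline U$ misses the real axis for large $Y$. Suppose that it meets the axis at $x^*$. Then $g=E-w_0E^*$ satisfies $|g|\le\epsilon|E^*|$ on a continuum from $x^*$ to the circle $|z-x^*|=\xi Y$, for any fixed $\xi\in(0,1)$. Inside that circle, $|g|$ and $|E^*|$ are at most $e^{\Omega\xi Y+o(Y)}$. Since $2iW=g'E^*-g(E^*)'$, (F4) and Cauchy's estimate give
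$$|W|\le\epsilon^{c_0}e^{2\Omega\xi Y+o(Y)}\qquad\text{on }|z-x^*|\le\xi Y/4 .$$
For small $\xi$, this makes $|W|$ exponentially small in $Y$ on a real interval of length $\xi Y/2$ inside $[-2R,2R]$. That contradicts the convergence of the integral in (F2), and proves the claim.

The lower boundary of $U$ is therefore an arc joining the two vertical sides. Use it as the top of $G$, and repeat the proof of Lemma 2. Consider a face with $|\Theta|<1$; the other faces are handled with $1/\Theta$. Along the new top, $\Theta$ runs clockwise around the small circle. Each complete passage through the unit disc makes a positive contribution to the change of $\arg\Theta$ and to (5). At most two passages are incomplete, and they contribute $O(\epsilon)$.

If the face has no arc on a vertical side, its boundary image winds at least $h_D+1$ times around $0$. It then winds equally often around every point of the unit disc outside the small circle. Hence $S(D)\ge(1-O(\epsilon^2))(h_D+1)$. The remaining faces number at most $C_1Y+2$ and are estimated by (5) as before. Thus (12) holds in this case too.

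**5) Conclusion.** Since $G\subset G_{R+3Y}$, Lemma 1, (11) and (12) give
$$\#\{i:|a_i|\le R\}\le\frac{4\Omega}{\pi}(R+3Y)+2C_1Y+o(Y).$$
Divide by $2R=2AY$, let $Y\to\infty$, and then let $A\to\infty$. The lower density is at most $2\Omega/\pi$, contrary to the hypothesis. ∎

## Appendix B: Proof of Lemma 3

For an interval $I$, put $r_I=\max_Ir$. Since $Z$ has bounded cardinality, $|I|\le Cr_I$. Since $r$ is 1-Lipschitz, $I$ contains an interval of length $c|I|$ on which $r\ge r_I/2$. Hence $T(I)\asymp|I|r_I^{2/3}$, and $e(I)\le C|I|^3r_I^2$.

Let $\bar\varphi$ be the mean of $\varphi$ on $I=[a,b]$. On one of the outer thirds of that subinterval, $\varphi-\bar\varphi$ has constant sign and size at least $c|I|r_I$. Thus $|\int_a^x(\varphi-\bar\varphi)|\ge c|I|^2r_I$ for some $x$. Splitting at $x$ lowers the error by at least $|I|^{-1}(\int_a^x(\varphi-\bar\varphi))^2\ge cT(I)^3$. In particular $e(I)\asymp T(I)^3$.

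Take the segment with the largest $T$. Some pair of adjacent segments not containing it has total $T\le C/N$. Merging that pair costs at most $CN^{-3}$ and frees a breakpoint, which can split the largest segment. Optimality gives $\max T(I_i)\le C/N$. It follows that at least $cN$ segments have $T\ge c/N$.

Now let $U$ be the union of a segment $I$ and a neighbor. Extending the neighbor's sample over $I$ costs at most
$$C|I|\,|U|^2r_U^2\le C(|I|/|U|)\,T(U)^3.$$
The freed breakpoint gains at least $cN^{-3}$ elsewhere. Hence $|I|\ge c|U|$ and $T(U)\ge c/N$. Since $r_U\le r_I+|U|\le Cr_I$, we get $T(I)\ge c/N$.

Finally, $|I|r_I^{2/3}\asymp1/N$ and $|I|\le Cr_I$ imply $r_I\ge c\delta$ and $|I|\le C\delta$. So $r_I\asymp\varrho(t)$ and $|I|\asymp\Delta(t)$ on $I$. ∎

## Appendix C: A Monotone Pair

By (6), the uniform segmentation is optimal for $\varphi=2t$. We construct $\psi$ on the stretched axis $[0,N]$. For small constants $c_1,c_2$, put
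$$\epsilon=c_1N^{1-s},\qquad\eta=c_2\min(\sqrt\epsilon,\,N\epsilon),\qquad\omega=\eta/N\le c_2\epsilon,$$
$$v(t)=e^{\omega t}(1+\epsilon\cos2\pi t+\sigma\sin2\pi t).$$
Choose $\sigma$ so that $\int_0^1(v(t)-v(-t))(1-t)\,dt=0$. Since $\int_0^1(1-t)\sin2\pi t\,dt\ne0$, we have $\sigma=O(\omega)$. By (2) and $v(t+1)=e^\omega v(t)$, a primitive of $v$ is balanced at every integer.

Set $\psi(0)=0$ and $\psi'(t)=2v(Nt)$. For small $c_1$ this signal lies in $\mathcal M^s$, and $\psi=2t+\eta(t^2+o(1))$. It remains to show that the integers form an optimal segmentation for the primitive of $v$.

Write $e(a,b)$ for its error on $[a,b]$. The function $F(a)=e^{-2\omega a}e(a,a+1)$ is 1-periodic. From (6) and $\int_0^1x(1-x)\cos2\pi x\,dx=-1/(2\pi^2)$ we get
$$F(a)=\frac1{12}-\frac{\epsilon}{2\pi^2}\cos2\pi a+O(\epsilon^2+\omega)\quad\text{in }C^2.\tag{13}$$
Let $p=(\int_0^1v(t)(1-t)dt)^2=\frac14+O(\epsilon)$. By balance, at each integer $j$,
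$$\partial_be(j-1,j)=-\partial_ae(j,j+1)=pe^{2\omega j}.$$
Define
$$\Psi(t)=e^{2\omega t}(A+B\sin2\pi t)+\frac16\Big(t-\frac{\sin2\pi t}{2\pi}\Big),\qquad A=\frac{F(0)}{e^{2\omega}-1},\quad 2\pi B=p-2\omega A,$$
$$\Phi(a,\ell)=e(a,a+\ell)+\tfrac16-\Psi(a+\ell)+\Psi(a).$$
These choices make $\Phi$ and its gradient vanish at every point $(j,1)$. We show that $\Phi\ge0$ for all $[a,a+\ell]\subset[0,N]$. Summing over any $N$ segments then gives total error at least $\Psi(N)-\Psi(0)-N/6$, with equality for the integers.

We have $2\omega A=\frac1{12}+O(\epsilon)$ and $2\pi B=\frac16+O(\epsilon)$. Hence $\Psi'=\frac14+O(\eta+\epsilon)$ in $C^1[0,N+3]$. For $\ell\le3$ it follows that
$$\Phi(a,\ell)=\tfrac1{12}(\ell-1)^2(\ell+2)+O(\eta+\epsilon)\quad\text{in }C^2.\tag{14}$$
For $\ell\ge3$, (6) gives $\Phi\ge(1-o(1))\ell^3/12-(\frac14+o(1))\ell>0$. So only $\ell=1+x$ with $|x|\le\frac12$ needs attention.

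Let $\|a\|$ be the distance from $a$ to the nearest integer. We have
$$\Phi(a,1)=e^{2\omega a}\big[F(a)-F(0)-(e^{2\omega}-1)B\sin2\pi a\big].$$
The bracket and its derivative vanish at the integers. By (13) it equals
$$\frac{\epsilon}{2\pi^2}(1-\cos2\pi a)+O(\epsilon^2+\omega)\|a\|^2,$$
which is at least $\frac\epsilon3\|a\|^2$ for small $c_2$. By (14), $|\partial_\ell\Phi(a,1)|\le C(\eta+\epsilon)\|a\|$, and $\partial^2_\ell\Phi\ge\frac15$ in the remaining range. Therefore
$$\Phi(a,1+x)\ge\frac\epsilon3\|a\|^2-C(\eta+\epsilon)\|a\|\,|x|+\frac{x^2}{10}\ge0,$$
because $\eta\le c_2\sqrt\epsilon$ and $\epsilon\to0$. ∎

## Appendix D: A Pair with an Extremum

**1) The parabola.** For $f(t)=t^2$ on $t\ge0$, condition (1) at breakpoints $z_i$ reads
$$z_{i+1}^2+z_{i+1}z_i+z_iz_{i-1}+z_{i-1}^2=4z_i^2 .$$
Fix $z_0=0$ and $z_1=1$. Every balanced segmentation starting at $0$ is a dilation of this sequence. So $(z_i/z_m)_{i\le m}$ is the optimal segmentation of $[0,1]$ into $m$ segments.

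Put $J_i=2-q_i-q_i^2$, where $q_i=z_{i-1}/z_i$. The ratio $y=z_{i+1}/z_i$ solves $y^2+y=2+J_i$. Hence $J_{i+1}=\Lambda(J_i)$, where $\Lambda$ is analytic on $[0,2]$, $0<\Lambda(J)<J$ for $J>0$, and
$$\Lambda(J)=J-\tfrac59J^2+O(J^3),\qquad y=1+\tfrac13J+O(J^2).\tag{15}$$
It follows that $1/J_m=5m/9+O(\log m)$, and that $z_m\asymp m^{3/5}$.

The least error on $[0,L]$ with $m$ segments has the form $L^5D_m$. Its derivative in $L$ is the squared residual at the right end. This gives $5D_m=(J_m/3)^2$. Thus $d_m=D_m-D_{m+1}$ is an analytic function of $J_m$ with a zero of order three at $0$. By (15),
$$d_m\asymp m^{-3},\qquad\frac{d_{m+1}}{d_m}=1-\frac{3+o(1)}m,\qquad\Big(\frac{z_{m+1}}{z_m}\Big)^5=1+\frac{3+o(1)}m.\tag{16}$$

**2) Changing the gain.** Choose a smooth function $\zeta$ with $\zeta=0$ for $t\le1$, $\zeta=1$ for $t\ge z_2$, and
$$\int_1^{z_2}\zeta\,t\,(z_2-t)\,dt=0,\qquad\int_1^{z_2}(\zeta-1)\,t\,(t-1)\,dt=0 .$$
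These two independent linear conditions can be met by adding bump functions. Define $g(0)=0$ and $g'=(1+\eta\zeta)f'$. In (2), this leaves $R_1$ and $L_2$ unchanged, and multiplies $R_2$ and all later quantities by $1+\eta$. So $g$ is balanced on $(z_i)$.

We claim that for small $\eta$ and large $n$ this is the optimal segmentation of $g$ on $[0,z_n]$ into $n$ segments. By Lemma 3, an optimal segmentation $(b_i)$ has $b_1=x$ in a fixed interval $[c,C]$, which we take to contain $1$. Since $g$ is increasing, (1) determines every $b_i$ from $x$. For $\eta=0$ it gives $b_i=xz_i$.

Fix $k$ with $cz_{k-1}>2z_2$, and let $\tilde J_i$ be the analogue of $J_i$ for $(b_i)$. The first $k$ breakpoints are smooth in $(x,\eta)$. Hence $b_{k-1}>z_2$, and
$$\partial_x\log b_k=1/x+O(\eta),\qquad\partial_x\tilde J_k=O(\eta).$$
From index $k$ onward the recursion is that of $f$. By (15), $\Lambda'(J)=(\Lambda(J)/J)^2(1+O(J^2))$ and $\tilde J_i=O(1/i)$. Therefore $|\partial\tilde J_i/\partial\tilde J_k|\le C/i^2$. Summing the derivatives of $\log(b_{i+1}/b_i)$ gives
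$$\partial_x\log b_n=1/x+O(\eta)>0,$$
uniformly in $n$. Only $x=1$ can give $b_n=z_n$, which proves the claim.

**3) Joining the two sides.** Write $N+1=n+n'$ with $n'\in\{n,n+1\}$. On $[-z_{n'},z_n]$ take the interior breakpoints $\pm z_i$, $i\ge1$. This gives $N$ segments. The two halves of the central segment $[-1,1]$ have equal means. So the error of $g$ is the sum of the two one-sided minima, with $n'$ and $n$ segments.

Cut an optimal segmentation of $g$ at $0$. It has $m$ segments on the right and at most $N+1-m$ on the left, and both numbers are of order $n$ by Lemma 3. It suffices to show that, among such $m$, the sum of the two one-sided minima is smallest at $m=n$. For $\eta=0$ that sum is
$$H(m)=z_n^5D_m+z_{n'}^5D_{N+1-m}.$$
By (16), the difference $H(m+1)-H(m)=z_{n'}^5d_{N-m}-z_n^5d_m$ increases with $m$. For either choice of $n'$, it equals $(3+o(1))z_n^5d_n/n$ at $m=n$ and $-(3+o(1))z_n^5d_n/n$ at $m=n-1$. Since $z_n^5d_n\asymp1$,
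$$H(m)-H(n)\ge c|m-n|/n .$$

For $\eta>0$, the errors of $g$ and $(1+\eta)f$ agree on intervals beyond $z_2$. On other intervals in $[0,z_n]$ their ratio is $1+O(\eta)$, by (6). By Lemma 3, the optimal segments of either signal that meet $[0,z_2]$ have bounded total error. So the right-hand minimum for $g$ is $(1+\eta)^2z_n^5D_m+O(\eta)$. By (16), this changes $H(m)-H(n)$ by $O(\eta|m-n|)$ for $m\ne n$. Hence $m=n$ remains optimal if $\eta\le c/N$, and our segmentation is optimal for both $f$ and $g$.

**4) Rescaling.** Put $\delta_0=1/(z_n+z_{n'})\asymp N^{-3/5}$ and $t_0=z_{n'}\delta_0\to\frac12$. Define
$$\varphi(t)=2(t-t_0)^2,\qquad\psi(t)=2\delta_0^2\,g\big((t-t_0)/\delta_0\big).$$
Then $\psi=\varphi+\eta\,(2(t-t_0)_+^2+O(\delta_0^2))$ and $\|\psi-\varphi\|_s\le C\eta\,\delta_0^{2-s}$. With $\eta=c\min(N^{-1},\delta_0^{s-2})$ and $c$ small, both signals lie in $\mathcal E^s$. ∎
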